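# The Tails of Accelerated Stochastic Gradient Descent for Least Squares Regression

Claude

*Autonomous unpublished manuscript*

## Abstract

Jain, Kakade, Kidambi, Netrapalli and Sidford (2018) showed that momentum survives sampling noise in least squares regression. It lowers the time scale of convergence from the condition number $\kappa$ to $\sqrt{\kappa\tilde\kappa}$, where $\tilde\kappa$ is the statistical condition number. Their guarantee concerns the second moment of the error. We ask what acceleration does to the higher moments.

On bounded data, where SGD has moments of every order, the stationary law of their method can have an infinite moment of constant order. No tuning avoids this trade-off. Among all methods that combine stochastic gradients with preset coefficients, the optimal time scale for the $p$-th moment is $\Theta(\sqrt{p\kappa\tilde\kappa}+p\tilde\kappa)$.

A nonlinear method does avoid it. We give a single-pass algorithm with logarithmically many stored vectors and time scale $\widetilde O(\sqrt{\kappa\tilde\kappa}+p\tilde\kappa)$. After its burn-in, the excess risk is $O(\sigma^2(d+p)/n)$ with probability $1-e^{-p}$. Every estimator needs order $p\tilde\kappa$ samples, so acceleration adds only logarithmic factors to the price of confidence.

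## 1 Introduction

Consider the least squares problem
$$
\min_{x\in\mathbb R^d}P(x),\qquad P(x)=\tfrac12\,\mathbb E\,(b-\langle a,x\rangle)^2,
$$
given a stream of $n$ independent samples $(a,b)$. A sample provides the stochastic gradient $\widehat\nabla P(x)=(\langle a,x\rangle-b)a$. Write $x^*$ for the minimizer and $H=\mathbb E[aa^\top]$, so that $P(x)-P(x^*)=\frac12\|x-x^*\|_H^2$.

A streaming algorithm is run once, so its reliability matters as well as its mean error. We study how the order $p$ of a moment, or a failure probability $e^{-p}$, enters the accelerated rate when the sample budget is fixed.

| Method | Time scale | Memory |
|---|---|---|
| Empirical risk minimizer (Hsu et al., 2014) | $\widetilde O(p\tilde\kappa)$ | $O(d^2)$ |
| Accelerated SGD, repeated and boosted | $\widetilde O(p\sqrt{\kappa\tilde\kappa})$ | $O(pd)$ |
| Best linear method in $L^p$ (Theorems 1 and 2) | $\Theta(\sqrt{p\kappa\tilde\kappa}+p\tilde\kappa)$ | $O(d)$ suffices |
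| Acceleration with checks (Theorem 4) | $\widetilde O(\sqrt{\kappa\tilde\kappa}+p\tilde\kappa)$ | $O(d\log(p\kappa))$ |

*Table 1: Samples per constant-factor reduction of the error at confidence $1-e^{-p}$. The lower bound in the third row concerns $p$-th moments.*

### 1.1 Review: Acceleration in Mean Square

The accelerated stochastic gradient method (ASGD) of Jain et al. (2018) starts at $v_0=x_0$ and iterates
$$
y=\alpha x+(1-\alpha)v,\quad z=\beta y+(1-\beta)v,\quad x^+=y-\delta\widehat\nabla P(y),\quad v^+=z-\gamma\widehat\nabla P(y).\tag{1}
$$
Let $\mu=\lambda_{\min}(H)$. Their Lemma 4 shows that, without label noise, each step multiplies the expectation of
$$
\|x-x^*\|^2+\mu\|v-x^*\|_{H^{-1}}^2\tag{2}
$$
by at most $1-1/(9\sqrt{\kappa\tilde\kappa})$. They also bound the covariance of the stationary law, and deduce that tail averaging attains the risk $O(\sigma^2d/n)$. They note that their results are in expectation, whereas high-probability results rely on stronger conditions such as bounded leverage. We assume those stronger conditions throughout.

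### 1.2 A Thought Experiment: Can Bounded Data Produce Heavy Tails?

Let $R^2=\kappa\mu$ and $L=R^2/\tilde\kappa$. For $\lambda\in[\mu,L]$, define a distribution $\mathcal D_\lambda$ on $\mathbb R^2$ by
$$
a=\sqrt{\lambda\tilde\kappa}\;e_1\ \text{ with probability }1/\tilde\kappa,\qquad a=\sqrt{\mu/(1-1/\tilde\kappa)}\;e_2\ \text{ otherwise.}
$$
Watch the first coordinate under $\mathcal D_L$. While no sample points along $e_1$, SGD stands still and a momentum method coasts. A burst of samples along $e_1$ turns a unit error into a velocity of order $1/\tilde\kappa$. A gap of $O(\tilde\kappa)$ samples then turns this velocity into an error of size two. Both events have constant probability, which suggests that an error of $2^k$ has probability $e^{-O(k)}$.

This heuristic concerns one algorithm. We will prove that the effect occurs for every linear method that is substantially faster than SGD.

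### 1.3 Contributions

We first determine the trade-off between speed and moments for linear methods. The lower bound allows unlimited memory and time-varying coefficients. It is attained by retuning ASGD, which we analyze with a new three-term potential.

We then show that a nonlinear method can have full speed and light tails together. The difficulty is that errors matter in the $H^{-1}$ norm, which a streaming algorithm cannot readily evaluate. Moreover, any test for errors is itself noisy. Our algorithm averages and tests a momentum iteration at every time scale. A block of steps can then be spoiled only by a number of faults nearly proportional to its length.

### 1.4 Related Work

**Acceleration for least squares.** Extensions of ASGD include the non-strongly convex case (Varre and Flammarion, 2022) and generalized linear prediction (Chen et al., 2026). Wu (2026) gives sufficient conditions for $L^p$ contraction of stochastic Nesterov iterations. We know of no earlier result giving the optimal dependence of the accelerated rate on $p$. Lower bounds through polynomials are classical, and Arjevani and Shamir (2016) developed them for oblivious stochastic methods. We combine this approach with a complex change of measure.

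**Heavy tails.** Gürbüzbalaban et al. (2021) and Hodgkinson and Mahoney (2021) derive power laws for SGD when individual updates can expand the error. Durmus et al. (2021) show that general linear stochastic approximation can lack high moments. In our setting every SGD update is nonexpansive, and the heavy tails are forced by speed.

**High confidence.** Independent repetition (Nemirovsky and Yudin, 1983; Hsu and Sabato, 2016) multiplies the sample size by $p$. Clipped acceleration (Gorbunov et al., 2020) measures noise in the Euclidean norm, which does not capture $\tilde\kappa$.

**Borrowed techniques.** Checking and rewinding come from interactive coding (Schulman, 1992). Knockout tournaments with growing confidence come from Feige et al. (1994). Placing acceleration around an inner stochastic solver follows Frostig et al. (2015) and Lin et al. (2015).

## 2 Main Results

Write $\|x\|_S^2=x^\top Sx$ and $\|Y\|_{L^p}=(\mathbb E\|Y\|^p)^{1/p}$. The letter $C$ denotes universal constants.

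### 2.1 Assumptions and Definitions

Let $\epsilon=b-\langle a,x^*\rangle$. Optimality of $x^*$ gives $\mathbb E[\epsilon a]=0$.

**(A1) Positive definiteness.** $H\succeq\mu I$ with $\mu>0$.

**(A2) Bounded data.** Almost surely $\|a\|^2\le R^2$, $\|a\|_{H^{-1}}^2\le\tilde\kappa$ and $|\epsilon|\le\sigma$.

Set $\kappa=R^2/\mu$ and take $2\le\tilde\kappa\le\kappa$. Note that $d=\mathbb E\|a\|^2_{H^{-1}}\le\tilde\kappa$. Algorithms know $\mu$, $R$ and $\tilde\kappa$. Each $\mathcal D_\lambda$ satisfies the conditions on $a$. For $\mathcal D_L$, the numbers $\kappa$ and $\tilde\kappa$ are exactly those defined by Jain et al.

**Linear methods.** A method is *linear* if its query points and its output equal $x_0$ plus linear combinations of gradients from earlier samples. The scalar coefficients are fixed in advance and may depend on $n$. Each sample may be queried at several points. SGD, heavy ball and ASGD are linear under any preset schedule of step sizes, batches, restarts and averages.

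For a linear method with output $x_n$, define
$$
\mathcal E_p(n)=\sup\frac{\|x_n-x^*\|_{L^p}}{\|x_0-x^*\|},\qquad N_p=\max\{\sqrt{p\kappa\tilde\kappa},\ p\tilde\kappa\}.
$$
The supremum is over starting points and noiseless problems satisfying (A1) and (A2).

### 2.2 Algorithm and Main Theorems

**Theorem 1 (Lower bound).** *Let $p\ge2$. Every linear method satisfies the following.*

1. *$\mathcal E_p(n)\ge\exp(-6n/N_p)$.*
2. *Suppose $\kappa\ge32\tilde\kappa$ and $\mathcal E_1(n)=O(e^{-n/N})$ for some $N<\kappa/32$. If $p>64N^2/(\kappa\tilde\kappa)$, then $\mathbb E\|x_n-x^*\|^p$ grows exponentially on the noiseless problem $\mathcal D_L$ with $x_0=x^*+e_1$.*

**Theorem 2 (Matching upper bound).** *Let $p\ge2$, and enlarge $R$ if needed so that $\kappa\ge64p\tilde\kappa$. Run (1) with*
$$
\beta=\frac1{16\sqrt{p\kappa\tilde\kappa}},\qquad\alpha=\frac1{1+\beta},\qquad\gamma=\frac\beta\mu,\qquad\delta=\frac1{2R^2}.
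$$
*Then $\mathcal E_p(n)\le2\exp(-n/(256N_p))$, with $N_p$ computed from the original $R$.*

**Corollary 3 (Stationary laws).** *Under (A1) and (A2), the stationary law of SGD with step size at most $1/R^2$ has all moments. The stationary law of the method in Theorem 2 has a finite $p$-th moment.*

*There is a universal $p_0$ such that, if $\kappa\ge16p_0\tilde\kappa$, the stationary law of ASGD with the parameters of Jain et al. has an infinite $p_0$-th moment on $\mathcal D_L$ with independent symmetric noise $\epsilon=\pm\sigma\ne0$.*

Our main result removes the factor $\sqrt p$.

**Theorem 4.** *Let $p\ge2$ and*
$$
n\ \ge\ N:=C\big(\sqrt{\kappa\tilde\kappa}+p\tilde\kappa\big)\log^C(2p\kappa).
$$
*There is a single-pass algorithm that uses at most $n$ samples, runs in time $O(nd)$, stores $O(\log(p\kappa))$ vectors, and returns $\hat x$ with*
$$
\big\|H^{1/2}(\hat x-x^*)\big\|_{L^p}\le 2^{1-n/N}\|x_0-x^*\|_H+C\sigma\sqrt{\frac{d+p}{n}}.
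$$
*Consequently, with probability at least $1-e^{-p}$,*
$$
P(\hat x)-P(x^*)\le Ce^{-n/N}\big(P(x_0)-P(x^*)\big)+C\,\frac{\sigma^2(d+p)}n .
$$

The algorithm needs neither $\sigma$ nor the initial error. It repeatedly computes a minibatch gradient $g$ and subtracts an approximation of $z^*=H^{-1}g$. We describe the core of the solver here. Appendix F supplies the remaining steps.

Rescale $a$ and $g$ so that $R^2=\tilde\kappa$, which makes $\mu=\tilde\kappa/\kappa$. For a sufficiently large universal $C_0$, set
$$
m=\lceil C_0\log(2p\kappa)\rceil,\quad \bar p=\lceil C_0p\log(2\kappa)\rceil,\quad\tau=m^{12},\quad K=\tau^4,\quad B=\lceil K\tilde\kappa\rceil.
$$
Let $J$ be the least integer with $m^J\ge m^{30}(\bar p+\sqrt{\kappa/\tilde\kappa})$. Then $J\le m$.

A **pass** from $z_0=z$ uses $B$ fresh covariates:
$$
r_t=\langle a_t,z_t\rangle,\qquad z_{t+1}=z_t-\tfrac1B(r_ta_t-g),\qquad 0\le t<B.
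$$
It returns $\widehat\nabla(z)=z-z_B$, $\ \hat r=(\frac1B\sum_t r_t^2)^{1/2}$ and $\bar z=\frac1B\sum_{t<B} z_t$.

A *state* is a pair $X=(z,v)$. There are two *operations* on states.

- A **step** runs one pass and sets $v'=v-\widehat\nabla(z)$. It returns $(z+v',v')$ if $\max\{\hat r,\|v\|,\|v'\|\}\le\tau$. Otherwise it is *skipped* and returns $X$.
- A **reading** runs two passes and returns the energy estimate
$$
\widehat V=2+\|v\|^2+\langle z-v,\widehat\nabla(z)\rangle+\langle z,\widehat\nabla(0)\rangle .
$$

> **Algorithm 1: Run$(j,X,\theta)$**
>
> 1. If $j=0$, return $(\mathrm{step}(X),\,X)$.
> 2. Set $X_0=X$. For $i=1,\dots,m$:
>    - (a) Set $(X_i,M_i)\leftarrow\mathrm{Run}(j-1,\,X_{i-1},\,\theta+(i-1)/m^2)$. If this call times out, repeat (a).
>    - (b) *Test.* Take $m^j$ readings of $X_i$ and $m^j$ readings of $M_i$. Accept if, for each state, at least half are at most $\theta+(i-\frac12)/m^2$. Otherwise go to (a).
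> 3. Return $\big(M_m,\ \frac1m\sum_{i=1}^m M_i\big)$.
>
> A level-$j$ call times out after $(m+1)t_j$ operations, including those of its subcalls, where $t_j=(1+2mj)m^j$.

The solver calls $\mathrm{Run}(J,(0,0),2)$ and keeps the $z$-component of the second output.

### 2.3 Discussion and Open Problems

The term $p\tilde\kappa$ is unavoidable. Under $\mathcal D_L$, all $n$ samples miss $e_1$ with probability at least $e^{-2n/\tilde\kappa}$. No estimator can then distinguish $x^*=x_0+e_1$ from $x^*=x_0-e_1$.

At $p=\sqrt{\kappa/\tilde\kappa}$, Theorem 4 still has time scale $\widetilde O(\sqrt{\kappa\tilde\kappa})$, while linear methods lose a factor $(\kappa/\tilde\kappa)^{1/4}$. The proof of Theorem 1 tracks one eigendirection, so it holds in the $H$ norm too.

Three questions remain. Theorem 1 concerns moments, and we do not prove its analogue for a single quantile. The power of the logarithm in Theorem 4 is large (our proof gives 84), so the algorithm is not practical as it stands. Finally, we do not know whether Theorem 4 has a high-probability analogue under fourth-moment conditions alone.

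## 3 Proof Outline

**Lower bound.** Run a linear method on the noiseless problem $\mathcal D_\lambda$ from $x^*+e_1$. The mean of $\langle e_1,x_n-x^*\rangle$ is a polynomial $\psi(\lambda)$ with $\psi(0)=1$. One moment on one distribution controls this polynomial on a whole disc.

**Lemma 5.** *Let $M=\|\langle e_1,x_n-x^*\rangle\|_{L^p}$ under $\mathcal D_L$. Then $|\psi(\zeta)|\le Me^{4n/(p\tilde\kappa)}$ for all complex $|\zeta|\le L/p$.*

A polynomial that equals one at zero and is small on $[\mu,L/p]$ must be large on this disc. Theorem 1 follows.

**Moment contraction.** The potential (2) can grow quickly while the method coasts. We add a term that the current gradient does not affect. With the parameters of Theorem 2, put $\rho=\delta/\gamma\le1$ and $k=1+\rho+\rho^2$. Centering at $x^*$, let
$$
\Phi=\|x\|^2+\tfrac1k\|x-\rho v\|^2+2\mu\|v\|_{H^{-1}}^2 .
$$

**Lemma 6.** *Without label noise, $\mathbb E(\Phi^+)^p\le e^{-p\beta}\Phi^p$ from every state.*

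**The solver.** Assume $D:=\|z^*\|_H\le1$, and let $G=I-(I-H/B)^B$. Comparing eigenvalues gives
$$
\tfrac\mu2I\preceq G\preceq I,\qquad G\preceq H,\qquad G^{-1}\preceq I+H^{-1}.\tag{3}
$$

**Lemma 7 (One pass).** *With $\Theta=D+\|z-z^*\|_G$,*
$$
\mathbb E\hat r^2\le2\Theta^2,\qquad \mathbb E\|\widehat\nabla(z)-G(z-z^*)\|_{G^{-1}}^2\le\frac{4\Theta^2}K,\qquad\mathbb E\|\bar z-z^*\|_H^2\le\|z-z^*\|_G^2+\frac{2\Theta^2}K.
$$

Identify a state with $(w,v)$, where $w=z-z^*$. The ideal step is $U(w,v)=(w+v-Gw,\ v-Gw)$. It preserves a *strong* norm and a *weak* norm:
$$
\|X\|_{\rm s}^2=\|v\|^2+\langle w,G(w-v)\rangle,\qquad\|X\|_{\rm w}^2=\|v\|_{G^{-1}}^2+\langle w,w-v\rangle .
$$
The weak norm is the analogue of (2). Step errors simply add in the weak norm, provided the strong norm stays bounded. The strong norm can be monitored, because a reading has mean
$$
V(X)=\|X\|_{\rm s}^2+2-\|z^*\|_G^2\ \ge\ \|X\|_{\rm s}^2+1 .
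$$

With ideal steps, a level-$j$ call returns $(F_jX,A_jX)$, where
$$
F_0=U,\quad A_0=I,\qquad F_j=A_{j-1}F_{j-1}^{m-1},\qquad A_j=A_{j-1}\cdot\frac1m\sum_{i=0}^{m-1}F_{j-1}^i .
$$
Averaging turns weak bounds into much smaller strong bounds.

**Lemma 8 (Smoothing).** *For $j\le m$, $\ \|A_jX\|_{\rm s}\le m^{7-j}\|X\|_{\rm w}$.*

Appendix E assigns each operation a nonnegative *charge* that measures its error. A call is *valid* if $V(X)\le\theta$. The next lemma holds on every sample path.

**Lemma 9 (Faults do not compound).** *Consider a valid level-$j$ call, and let $Z$ be the charge it has incurred so far.*

1. *If it returns $(Y,M)$, then $\min\{\|Y-F_jX\|_{\rm s},3\}$ and $\min\{\|M-A_jX\|_{\rm s},3\}$ are at most $m^{11-j}Z$.*
2. *At every moment it has used at most $t_j+m^{17}Z$ operations.*

Error and delay are thus controlled by a sum of charges, and this sum concentrates.

**Lemma 10.** *With probability at least $1-2e^{-\bar p}$, the call $\mathrm{Run}(J,(0,0),2)$ incurs total charge at most $m^{J-17}$.*

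## 4 Conclusion

For linear methods, acceleration is paid for in the tails. In the worst case, a large speedup $S$ over SGD leaves only $O(\kappa/(\tilde\kappa S^2))$ bounded moments, and retuned ASGD attains this order. A streaming method that tests and redoes its work on all time scales avoids this cost, up to logarithmic factors.

## Appendix A: Setup

Appendices B and C treat linear methods. Appendices D and E analyze Algorithm 1, and Appendix F proves Theorem 4. In Appendices D and E, the constants $C$ do not depend on $C_0$, so we may assume that $m$ exceeds any of them.

We use three standard facts.

**(F1) Two-constants theorem for a slit disc** (see Garnett and Marshall, 2005). For a polynomial $f$ and $0<r<1$,
$$
|f(0)|\le\big(\max_{[r,1]}|f|\big)^{1-\omega}\big(\max_{|u|=1}|f(u)|\big)^{\omega},\qquad\omega=\tfrac4\pi\arctan\sqrt r .
$$

**(F2) Matrix Chernoff bound** (Tropp, 2012). Let $\Lambda$ be the largest eigenvalue of $\frac1B\sum_{t<B}H^{-1/2}a_ta_t^\top H^{-1/2}$. Then $\Pr[\Lambda\ge u]\le d(e/u)^{uB/\tilde\kappa}$ for $u\ge e$.

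**(F3) Talagrand's inequality, integrated** (Bousquet, 2002). The average $\bar Y$ of $s$ i.i.d. centered vectors with covariance $\Sigma$ and norm at most $b$ satisfies
$$
\|\bar Y\|_{L^p}\le C\Big(\sqrt{\operatorname{tr}\Sigma/s}+\sqrt{p\|\Sigma\|/s}+pb/s\Big).
$$

## Appendix B: Lemmas and Proofs for the Lower Bound

**Proof of Lemma 5.** Put $h_t=\langle a_t,e_1\rangle^2$. Every covariate lies along an axis, so the gradient of sample $t$ at $y$ has first coordinate $h_t\langle e_1,y-x^*\rangle$. By induction,
$$
\langle e_1,x_n-x^*\rangle=\Psi(h_1,\dots,h_n),
$$
where $\Psi$ is affine in each variable, does not depend on $\lambda$, and satisfies $\Psi(0)=1$. Independence gives $\psi(\lambda)=\Psi(\lambda,\dots,\lambda)$.

Work under $\mathcal D_L$, and let $q=1/\tilde\kappa\le\frac12$. For complex $|u|\le1/p$, put $w_t=u$ if $h_t\ne0$ and $w_t=(1-qu)/(1-q)$ otherwise. Then $\mathbb Ew_t=1$ and $\mathbb E[w_th_t]=uL$. Hence
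$$
\psi(uL)=\mathbb E\Big[\Psi(h_1,\dots,h_n)\prod_t w_t\Big].
$$
With $p'=p/(p-1)$,
$$
\mathbb E|w_t|^{p'}\le(1-q)^{1-p'}\big(q|u|+(1+q|u|)^{p'}\big)\le(1-q)^{1-p'}(1+2q|u|)^{p'}.
$$
So $\|w_t\|_{L^{p'}}\le(1-q)^{-1/p}(1+2q/p)\le e^{4q/p}$. Hölder's inequality finishes the proof. ∎

**Proof of Theorem 1.** If $p\tilde\kappa\ge\kappa$, part 1 is Lemma 5 at $\zeta=0$. Otherwise apply (F1) to $f(u)=\psi(uL/p)$ with $r=p\tilde\kappa/\kappa$. On $[r,1]$ we have $|f|\le\mathcal E_1(n)$. Therefore
$$
0\le(1-\omega)\log\mathcal E_1(n)+\omega\Big(\log M+\frac{4n}{p\tilde\kappa}\Big),\qquad\omega\le\frac4\pi\sqrt{\frac{p\tilde\kappa}\kappa}.\tag{4}
$$
Both $\mathcal E_1(n)$ and $M$ are at most $\mathcal E_p(n)$, and $16/\pi<6$. This proves part 1.

For part 2, replace $p$ by $\min\{p,\kappa/(16\tilde\kappa)\}$. This number is still at least $2$ and larger than $64N^2/(\kappa\tilde\kappa)$. Now $r\le1/16$, so $\omega/(1-\omega)\le2\sqrt r$. For large $n$, (4) gives
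$$
\log M\ge n\Big(\frac1{2N}\sqrt{\frac\kappa{p\tilde\kappa}}-\frac4{p\tilde\kappa}\Big)-O(1).
$$
The coefficient of $n$ is positive. ∎

## Appendix C: Lemmas and Proofs for Moment Contraction

**Proof of Lemma 6.** Assume $\Phi>0$. Put $w=x-\rho v$, $r=\langle a,y\rangle$ and $s=\langle a,H^{-1}z\rangle$. The updates give
$$
y=(1-\beta)x+\beta z,\qquad w^+=y-\rho z=(1-\beta)w+\beta(z-\rho y).
$$
Whenever $u=(1-\beta)u_1+\beta u_2$, taking the inner product with $u$ shows that
$$
\|u\|^2\le(1-\beta)\|u_1\|^2+\beta\big(2\langle u,u_2\rangle-\|u\|^2\big).
$$
Apply this to $y$ and to $w^+$. For $w^+$, the last bracket equals
$$
2k\langle y,z\rangle-(1+2\rho)\|y\|^2-(2\rho+\rho^2)\|z\|^2\ \le\ k\big(2\langle y,z\rangle-\|y\|^2-\rho\|z\|^2\big).
$$
Convexity gives $\mu\|z\|_{H^{-1}}^2\le(1-\beta)\mu\|v\|_{H^{-1}}^2+\beta\|y\|^2$. The parameters satisfy $\delta^2R^2+2\mu\gamma^2\tilde\kappa\le\delta$. Expanding $x^+=y-\delta ra$ and $v^+=z-\gamma ra$ now yields
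$$
\Phi^+\le(1-\beta)\Phi+\beta\big(4\langle y,z\rangle-\rho\|z\|^2\big)-4\beta rs-\delta r^2 .
$$

Define
$$
W=\frac{p\delta r^2}\Phi,\quad T=-\frac{4p\beta rs}\Phi,\quad S=\frac{16p\beta^2s^2}{\delta\Phi},\quad Q=\frac{p\beta\,(4\langle y,z\rangle-\rho\|z\|^2)}\Phi .
$$
Since $1+t\le e^t$, it suffices to prove $e^Q\,\mathbb Ee^{T-W}\le1$.

We have $T^2=WS$, and (A2) gives $W\le\tilde\kappa\,\mathbb EW$ and $S\le\tilde\kappa\,\mathbb ES$. The point $z$ is a convex combination of $x$ and $v$, so $\mathbb Es^2=\|z\|_{H^{-1}}^2\le\Phi/\mu$. Hence $\mathbb ES\le1/(8\tilde\kappa)$ and $S\le1/8$.

*Case 1: $\tilde\kappa\,\mathbb EW\le1$.* Then $W\le1$, so $|T|\le\frac12$ and $e^{T-W}\le e^{T-T^2}\le1+T$. Since $\mathbb E[rs]=\langle y,z\rangle$, we have $Q\le-\mathbb ET$. The claim follows.

*Case 2: $\tilde\kappa\,\mathbb EW>1$.* Then $\min\{W,1\}\ge W/(\tilde\kappa\,\mathbb EW)$, and the right side has mean $1/\tilde\kappa$. Also
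$$
e^{T-W}\le e^{(S-W)/2}\le1-\tfrac13\min\{W,1\}+S .
$$
Next, $\beta/\rho=1/(128p\tilde\kappa)$ and $\|y\|\le\|x\|+(\beta/\rho)\|x-w\|\le\sqrt{2\Phi}$. Completing the square gives
$$
Q\le\frac{4p\beta\|y\|^2}{\rho\,\Phi}\le\frac1{16\tilde\kappa}.
$$
The claim follows from $\frac1{16}+\frac18<\frac13$. ∎

**Proof of Theorem 2.** Iterate Lemma 6, and use $\Phi_0\le4\|x_0-x^*\|^2$ and $1/\beta\le128N_p$. ∎

**Proof of Corollary 3.** Each method is a recursion $\vartheta_t=\widehat A_t\vartheta_{t-1}+\zeta_t$ with bounded $\zeta_t$. Its stationary law is that of $\sum_{k\ge0}\widehat A_1\cdots\widehat A_k\zeta_{k+1}$. This series converges in $L^p$ whenever the noiseless recursion contracts in $L^p$.

Lemma 6 gives such a contraction for the method of Theorem 2. For SGD, $\|(I-\delta aa^\top)x\|^2/\|x\|^2$ lies in $[0,1]$ and has mean at most $1-\delta\mu$. This gives contraction for every $p$.

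Now take the parameters of Jain et al. The proof of their Lemma 4 uses $\mu,R^2,\tilde\kappa$ only as bounds. It gives convergence of the series in $L^2$, and the hypothesis of Theorem 1(2) with $N=18\sqrt{\kappa\tilde\kappa}$. With $p=p_0=64\cdot18^2+1$, the quantity $M$ of Lemma 5 therefore grows exponentially in $n$.

The first coordinate of the series is $\sum_k c_k\epsilon_k$, where the $c_k$ depend only on the covariates. If it were in $L^p$, conditional Jensen would give $\sup_k\|c_k\|_{L^p}<\infty$. But the noiseless run from $x^*+e_1$, when centered at $x_0$, is the same recursion started at zero with $\epsilon_t$ replaced by $-\langle a_t,e_1\rangle$. Hence
$$
M\le1+R\sum_{k\le n}\|c_k\|_{L^p}=O(n),
$$
a contradiction. ∎

## Appendix D: The Pass and the Ideal Dynamics

**Proof of Lemma 7.** Let $\Pi=I-H/B$, so that $0\preceq\Pi\preceq I$. Let $w=z-z^*$. The vectors $\xi_t=r_ta_t-Hz_t$ are martingale differences, and
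$$
z_t-z^*=\Pi^tw-\frac1B\sum_{s<t}\Pi^{t-1-s}\xi_s .\tag{5}
$$
Both $\mathbb E\|\xi_t\|^2$ and $\mathbb E\|\xi_t\|_{H^{-1}}^2$ are at most $\tilde\kappa\,\mathbb Er_t^2$. Moreover,
$$
\frac1B\sum_{t<B}H\Pi^{2t}\preceq\frac1B\sum_{t<B}H\Pi^t=G\preceq I.
$$
Put $\Gamma=\mathbb E\hat r^2=\frac1B\sum_t\mathbb E\|z_t\|_H^2$. Separating mean and variance in (5) gives $\Gamma\le\Theta^2+\Gamma/K$. This proves the first bound.

Take $t=B$ in (5). By (3), the noise has mean squared $G^{-1}$ norm at most $2\Gamma/K$. This proves the second bound.

Finally, average (5) over $t<B$. The mean has $H$ norm at most $\|w\|_G$. The noise equals $-\frac1B\sum_sH^{-1}(I-\Pi^{B-1-s})\xi_s$, whose mean squared $H$ norm is at most $\Gamma/K$. ∎

**The two norms.** Since $G\preceq I$, the ratio of $\|X\|_{\rm s}^2$ to $\|v\|^2+\|w\|_G^2$ lies in $[\frac12,\frac32]$. So does the ratio of $\|X\|_{\rm w}^2$ to $\|v\|_{G^{-1}}^2+\|w\|^2$.

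An eigenvector of $G$ with eigenvalue $\phi$ determines a plane of states, on which $\|X\|_{\rm s}=\sqrt\phi\,\|X\|_{\rm w}$. There $U$ preserves both norms and has determinant $1$ and trace $2-\phi$. It is thus a rotation by an angle $\omega\in(0,\pi/3]$ with $|1-e^{\mathrm i\omega}|=\sqrt\phi$. Consequently
$$
\|X\|_{\rm s}\le\|X\|_{\rm w}\le\sqrt{2/\mu}\,\|X\|_{\rm s},\qquad\|UX-X\|_{\rm w}=\|X\|_{\rm s}.\tag{6}
$$
By induction, $F_j$ and $A_j$ are convex combinations of powers $U^s$ with $0\le s\le m^j$. Both are therefore nonexpansive in both norms, and
$$
\|F_jX-X\|_{\rm w},\ \|A_jX-X\|_{\rm w}\le m^j\|X\|_{\rm s}.\tag{7}
$$
In $F_j$ only powers $s\ge(m-1)^j$ occur. For $j\le m$ we have $(m-1)^j\ge m^j/4$.

**Proof of Lemma 8.** Evaluate $F_j$ and $A_j$ at $U=e^{\mathrm i\omega}$. It suffices to show $\omega|A_j|\le m^{7-j}$. Let $k\ge0$ be the largest integer with $m^k\omega\le\pi/2$. If $j\le k+6$, the claim follows from $|A_j|\le1$.

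Otherwise $k\le m$, and $F_k$ is an average of unit complex numbers with arguments in $[\pi/(8m),\pi/2]$. Thus
$$
|1+F_k|\le2\cos\frac\pi{16m}\le2-\frac1{30m^2},\qquad\text{so}\qquad|F_{k+2}|\le|A_{k+1}|\le1-\frac1{30m^3}.
$$
Since $|F_{l+1}|\le|F_l|^{m-1}$ and $m$ is large, $|F_l|\le1/m$ for all $l\ge k+6$. For these $l$ we get $|A_{l+1}|\le|A_l|/(m-1)$. Hence $|A_j|\le4m^{k+6-j}$. Multiplying by $\omega\le2m^{-k}$ proves the claim. ∎

## Appendix E: Lemmas and Proofs for Error Correction

Write $\Lambda_+=\max\{\Lambda-9,0\}$, with $\Lambda$ as in (F2). A step from $X$ to $X'$ has charge
$$
\chi=\mathbf 1\{\|X\|_{\rm s}\le2\}\,\|X'-UX\|_{\rm w}+\tau\Lambda_+ .
$$
A reading is *wrong* if $|\widehat V-V|>V/(20m^2)$. A wrong reading has charge $\tau$, and any other reading has charge zero.

In a step that is not skipped, $\|\widehat\nabla(z)\|\le2\tau$. Also $\widehat\nabla(z)=\frac1B\sum_tr_ta_t-g$, so Cauchy–Schwarz gives $\|\widehat\nabla(z)\|_{H^{-1}}\le\sqrt\Lambda\,\tau+1$. By (3), a step from any state therefore satisfies
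$$
\|X'-X\|_{\rm w}\le C_1\tau(1+\Lambda_+)\le C_1(\tau+\chi)\tag{8}
$$
for a universal $C_1$.

### E.1 Proof of Lemma 9

Thresholds increase by at most $1/m$ per level, and $J\le m$. So all thresholds lie in $[2,3]$. In particular, the input of a valid call has strong norm at most $\sqrt2$.

A test is *sound* if, for each of its two states, fewer than half the readings are wrong. An unsound test at level $j$ has charge at least $\tau m^j/2$. A sound test at position $i$ has two properties.

- If it accepts, then $V(X_i),V(M_i)\le\theta+i/m^2$.
- If it rejects, then one of the two states has $V\ge\theta+(i-\frac34)/m^2$.

Hence the subcalls of a valid call are valid for as long as its own tests are sound. Below, $Z_i$ is the charge of the $i$-th accepted subcall, so that $\sum_iZ_i\le Z$.

**Displacement.** By (8) and induction, every call that returns, valid or not, satisfies
$$
\|Y-X\|_{\rm w},\ \|M-X\|_{\rm w}\le C_1(\tau m^j+Z).\tag{9}
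$$

**Weak error.** Write $e=Y-F_jX$ and $f=M-A_jX$. We claim that a valid call that returns has
$$
\|e\|_{\rm w},\ \|f\|_{\rm w}\le C_2Z,\qquad C_2=3C_1+4.\tag{10}
$$
At level zero this follows from the definition of the charge. If one of the call's own tests is unsound, then $\tau m^j\le2Z$, and (10) follows from (7) and (9).

Otherwise all subcalls are valid. Let $e_i,f_i$ be the errors of the accepted ones. Then
$$
M_i-A_{j-1}F_{j-1}^{i-1}X=f_i+A_{j-1}\sum_{l<i}F_{j-1}^{i-1-l}e_l .\tag{11}
$$
By induction this has weak norm at most $C_2Z$. The error $e$ is (11) at $i=m$, and $f$ is the average of (11) over $i$. This proves (10).

**Strong error.** Put $s_j=1+jC_2m^8$. We claim that a valid call that returns has
$$
\min\{\|f\|_{\rm s},3\}\le s_jZ/m^j,\qquad\min\{\|e\|_{\rm s},3\}\le s_jZ/m^{j-1}.
$$
At level zero, $f=0$ and $\|e\|_{\rm s}\le Z$. If one of the call's own tests is unsound, then $Z/m^j\ge3$ and the claim is immediate.

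Otherwise each accepted $M_i$ and each $X_{i-1}$ has strong norm at most $\sqrt2$. So $\|f_i\|_{\rm s}<3$, and induction gives $\|f_i\|_{\rm s}\le s_{j-1}Z_i/m^{j-1}$. By Lemma 8 and (10), the strong norm of (11) is at most
$$
s_{j-1}Z_i/m^{j-1}+C_2m^{8-j}Z .
$$
Averaging over $i$ gives the bound on $f$, and taking $i=m$ gives the bound on $e$. Since $ms_j\le m^{11}$, part 1 follows.

**Time.** Define $b_0=0$ and $b_j=(1+1/m)b_{j-1}+36m^{15}$. Then $b_j\le m^{17}$ for $j\le m$. We show by induction that a valid call has always used at most $t_j+b_jZ$ operations. Level zero is clear. Note that
$$
t_j=m(t_{j-1}+2m^j)\le3m^{j+2}.
$$

If the call has completed an unsound test of its own, then $Z\ge m^j$. The time limit bounds the number of operations by $6m^{j+3}\le b_jZ$.

Otherwise all subcalls so far are valid. An *attempt* consists of a subcall and its test, if any. Consider an attempt with charge $Z'$.

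- If it is accepted or still in progress, it costs at most $t_j/m+b_{j-1}Z'$. There are at most $m$ such attempts.
- If it timed out, then $(m+1)t_{j-1}\le t_{j-1}+b_{j-1}Z'$. It therefore costs at most $(1+1/m)b_{j-1}Z'$.
- If it was rejected, one output has squared strong norm at least $\|X_{i-1}\|_{\rm s}^2+1/(4m^2)$. The ideal maps are nonexpansive, so this output has error at least $1/(12m^2)$. Part 1 gives $m^{j-1}\le12m^{13}Z'$. The cost is at most $t_j/m+b_{j-1}Z'\le(36m^{15}+b_{j-1})Z'$.

Summing over attempts proves part 2. ∎

### E.2 Proof of Lemma 10

We first show that every charge has conditional mean at most $C/\tau^2$ given the past.

For a reading, $\|z\|_G$, $\|z-v\|_G$ and both values of $\Theta$ are at most $C\sqrt V$. Lemma 7 gives $\mathbb E(\widehat V-V)^2\le CV^2/K$. The mean charge is at most $C\tau m^4/K\le C/\tau^2$.

For a step with $\|X\|_{\rm s}\le2$, we have $\Theta\le4$ and $\|v\|\le\tau$. Lemma 7 gives $\mathbb E\hat r^2+\mathbb E\|v'\|^2\le C$. So the step is skipped with probability at most $C/\tau^2$, in which case its weak error is at most $2$ by (6). Otherwise its weak error equals $\|\widehat\nabla(z)-Gw\|_{G^{-1}}$, whose mean is at most $8/\sqrt K=8/\tau^2$.

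For every step, (F2) and $d\le\kappa\le e^m$ give $\mathbb Ee^{\Lambda_+}\le1+e^{-K}$. This bounds the remaining term $\tau\,\mathbb E\Lambda_+$.

By (6) and (8), every charge satisfies $\chi\le C\tau(1+\Lambda_+)$, where we set $\Lambda_+=0$ for readings. Put $u=\min\{\chi/(C\tau),1\}$. Then $\chi\le C\tau(u+\Lambda_+)$. The conditional means of $e^u$ and $e^{\Lambda_+}$ are both at most $\exp(C/\tau^3)$.

There are at most $6m^{J+3}$ operations. Apply the exponential Markov inequality to $\sum u$ and to $\sum\Lambda_+$. With probability at least $1-2e^{-\bar p}$,
$$
Z\le C\big(m^{J+3}/\tau^2+\tau\bar p\big)\le Cm^{J-18}\le m^{J-17}.\qquad∎
$$

## Appendix F: Proof of Theorem 4

**Lemma 11 (Solver).** *Given $g$, one can use at most $m^{O(1)}(\sqrt{\kappa\tilde\kappa}+p\tilde\kappa)$ covariates and $O(m)$ stored vectors to compute $z$ with*
$$
\|H^{1/2}(z-H^{-1}g)\|_{L^p}\le\tfrac14\|g\|_{H^{-1}} .
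$$

**Proof.** Assume $g\neq0$. Suppose first that $\frac12<D\le1$.

*Accuracy in the $G$ norm.* The call $\mathrm{Run}(J,(0,0),2)$ is valid, because its input has $V=2$. On the event of Lemma 10, Lemma 9 shows that it returns within $2t_J$ operations. Together with Lemma 8 and (6), it also gives
$$
\|M\|_{\rm s}\le m^{-6}+m^{7-J}\sqrt{2/\mu}\le2m^{-6}.
$$
So the $z$-component of $M$ satisfies $\|z-z^*\|_G\le1/m$.

*Accuracy in the $H$ norm.* Define $\ell(y)=\log(1+\|y-z^*\|_H^2/D^2)$. By Lemma 7, a further pass from $z$ has $\mathbb E\,\ell(\bar z)\le8/m^2$. Hence $\ell(\bar z)\le48/m^2$ with probability at least $5/6$.

To compare two candidates, draw $s$ fresh covariates. Keep the candidate with the smaller value of $\frac1s\sum_t\langle a_t,y\rangle^2-2\langle g,y\rangle$. By the scalar Chernoff bound, both empirical quadratic forms have relative error at most $m^{-2}$, except with probability $4\exp(-s/(3\tilde\kappa m^4))$. We have
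$$
\|y\|_H^2-2\langle g,y\rangle+2D^2=D^2e^{\ell(y)},\qquad\|y\|_H^2\le2D^2e^{\ell(y)}.
$$
So after an accurate comparison, the winner's $\ell$ exceeds the smaller of the two by at most $5/m^2$.

Run a binary knockout tournament, depth first, among $2^h$ independent copies of $\bar z$, where $h=\lceil\log_2\bar p\rceil\le m$. At height $i$, use $s=\lceil3\tilde\kappa m^4(2^i+3)\rceil$. Let $\pi_i$ be the probability that a winner at height $i$ has $\ell>(48+5i)/m^2$. Then
$$
\pi_0\le\tfrac16,\qquad\pi_i\le\pi_{i-1}^2+\tfrac14e^{-2^i}.
$$
By induction $\pi_i\le\frac12e^{-2^i}$, and so $\pi_h\le e^{-\bar p}$.

*Unknown scale.* In general $D\in[\|g\|/R,\ \|g\|/\sqrt\mu]$. So one of at most $\log_2\kappa+2$ known powers of two scales $D$ into $(\frac12,1]$. Run the above for each scaling, using $z=0$ after a time-out, and undo the scaling. Keep a running winner, using comparisons that each fail with probability at most $e^{-\bar p}$.

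The final winner has $\ell\le11/m$, and hence error at most $D/8$, except with probability
$$
(\log_2\kappa+5)e^{-\bar p}\le(24\kappa)^{-p}.
$$
Replace it by zero if its Euclidean norm exceeds $2\|g\|/\mu$. This changes nothing on the good event, and it bounds the error by $3\kappa D$ always. The $L^p$ error is therefore at most $D/8+D/8$.

*Resources.* Each scaling uses $O(Bm^{J+3})$ covariates, and $m^J\le m^{31}(\bar p+\sqrt{\kappa/\tilde\kappa})$. The recursion and the tournament store $O(1)$ vectors per level. The work is $O(d)$ per covariate. ∎

**Proof of Theorem 4.** In round $k$, average $n_k$ stochastic gradients at $x_{k-1}$ to obtain $g=H(x_{k-1}-x^*)+\nu$. Apply Lemma 11 with fresh samples, and set $x_k=x_{k-1}-z$. With $u_k=\|H^{1/2}(x_k-x^*)\|_{L^p}$, conditioning and Minkowski's inequality give
$$
u_k\le\tfrac14u_{k-1}+\tfrac54\|H^{-1/2}\nu\|_{L^p}.
$$

Given $w=x_{k-1}-x^*$, the vector $H^{-1/2}\nu$ is the sum of two averages of centered vectors.

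- The vectors $H^{-1/2}(aa^\top-H)w$ have norm at most $\tilde\kappa\|w\|_H$ and mean squared norm at most $\tilde\kappa\|w\|_H^2$.
- The vectors $-\epsilon H^{-1/2}a$ have norm at most $\sigma\sqrt{\tilde\kappa}$ and covariance at most $\sigma^2I$.

By (F3), there is $n_0=\lceil Cp\tilde\kappa\rceil$ such that $n_k\ge n_0$ implies
$$
u_k\le\tfrac12u_{k-1}+C\sigma\sqrt{(d+p)/n_k}.
$$

Choose the constants in $N$ so that $N/2$ covers $n_0$ plus the sample cost of Lemma 11. Run $T=\lfloor n/N\rfloor$ rounds with $n_k=n_0+\lfloor2^{k-T-2}n\rfloor$. This uses at most $n$ samples, and
$$
u_T\le2^{-T}u_0+C\sigma\sqrt{\frac{d+p}n}\,\sum_{k\le T}2^{-(T-k)/2}.
$$
This is the moment bound. Markov's inequality gives the probability bound. ∎
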